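# Order-Optimal Loss Bounds for Periodic Policies with Memory: Lipschitz Control Problems and Grid-Level Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—A policy greedy for a periodic approximate value function with uniform error $\epsilon$ loses at most $2\epsilon/(1-\gamma)$. This guarantee diverges when the periods are shortened at a fixed discount rate per unit of time. We construct two policies with memory, based on the same approximation, whose guarantees do not diverge. The first applies when the dynamics, the rewards and the optimal value function are Lipschitz, and the effect of an action on the next state is proportional to the period length. Its loss is $O(\epsilon^{1/3})$, uniformly in the period length and the dimension. The second applies to a single storage device with convex Lipschitz costs and exogenous Markov prices. It uses one bit of memory and has loss $O(\epsilon^{1/2})$. We prove matching lower bounds for controllers that see the model only a limited number of periods ahead. The lower bound for the exponent $1/3$ lets the dimension grow.

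## I. INTRODUCTION

Storage devices are operated against prices that follow a daily cycle and may change every few minutes. Hu and Defourny [1] model this as a discounted Markov Decision Process with cycle length $p$. Their main result concerns an approximation of the optimal value function with error at most $\epsilon_k$ in phase $k$. A policy greedy for it, started in phase $0$, has loss at most

$$B_0=\frac{2}{1-\gamma^p}\sum_{k=1}^{p}\gamma^k\epsilon_k ,\qquad \epsilon_p=\epsilon_0. \tag{1}$$

For equal errors this is the bound $2\gamma\epsilon H$ of Singh and Yee [2], where $H=1/(1-\gamma)$.

Short periods are a stated motivation of [1], but $H$ is inversely proportional to the period length $\Delta$, so (1) is of order $\epsilon/\Delta$. The bound is attained by greedy policies [3], and its undiscounted analogue was recently shown to be sharp [4]. The sensitivity of greedy decisions to small time steps is also familiar in reinforcement learning [5].

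The known remedies need more information. Committing to $h$-period plans gives $2\gamma^h\epsilon/(1-\gamma^h)$ [6], [7], which stays bounded only if $h$ grows like $1/\Delta$. Residual bounds [8] need a Bellman residual of order $\Delta$, which uniform accuracy does not imply. In continuous time, Jones and Peet [9] bound the loss by a Sobolev norm of the error, which involves its gradient. Kunisch and Vásquez-Varas [10] obtain near-optimal feedbacks by smoothing the exact value function.

The method closest to ours is proximal aiming [11], [12], which reads a costate from a quadratic envelope of the value function. Osinenko et al. [13] study it under inexact optimization, for sample-and-hold stabilization. We borrow the envelope from this work and the idea of hysteresis switching from [14]. To our knowledge, the minimax loss under uniform errors and short periods has not been determined before.

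We make two contributions.

- For Lipschitz problems, we replace (1) by the minimum of (1) and a cube-root bound that stays finite as $\Delta\to0$. No convexity is needed, and the exogenous process is an arbitrary finite Markov chain. Over all dimensions, the result is optimal up to a universal constant.
- For one storage device with hard power and energy limits and convex Lipschitz costs, we prove a square-root bound and a matching lower bound. This class contains the continuous-level battery model of [1] with finitely many price levels.

Both improvements require a change of policy. Examples 1 and 2 show that the greedy policy does not achieve them.

Section II fixes the model and the information available to a controller. Section III treats Lipschitz problems, Section IV treats storage, and Section V lists what remains open.

## II. PERIODIC DISCOUNTED PROBLEMS

### A. Problem Formulation

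Time subscripts on the data are read modulo $p$. A state is a pair $(x,w)$. The exogenous component $w_t$ lies in a finite set and follows transition probabilities $Q_t(w,\cdot)$ that the controller cannot affect. The controlled component lies in a nonempty closed set $X_t(w)\subseteq\mathbb R^d$. An action $a$ from a finite set earns a bounded reward $R_t(x,w,a)$, and

$$x_{t+1}=x_t+f_t(x_t,w_t,a_t,w_{t+1})\in X_{t+1}(w_{t+1}).$$

Every finite periodic problem has this form. Place its states at distinct points, let $w_{t+1}$ be an independently drawn table of successors for all state-action pairs, and replace inadmissible actions by copies of admissible ones.

We omit $w$ when it is fixed, and write $\mathbb E_t$ for expectation over $w_{t+1}$ given the past. The optimal periodic value function satisfies

$$V_t^*(x)=\max_a\{R_t(x,a)+\gamma\,\mathbb E_tV^*_{t+1}(x+f_t(x,a))\}.$$

The *loss* of a policy is $V_0^*(x_0,w_0)$ minus its expected discounted return. Let $g_t\ge0$ be the amount by which the chosen action misses the maximum above. Telescoping gives the standard identity

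$$\mathrm{Loss}=\mathbb E\sum_{t\ge0}\gamma^tg_t. \tag{2}$$

### B. Approximate Value Functions

**Assumption 1.** We are given periodic functions $\tilde V_t$, continuous in $x$, and periodic numbers $\epsilon_t$, such that $|\tilde V_t-V_t^*|\le\epsilon_t$.

Define the discounted mean and root mean square of the errors,

$$\bar\epsilon=(1-\gamma)\sum_{t\ge0}\gamma^t\epsilon_t,\qquad \hat\epsilon=\Big((1-\gamma)\sum_{t\ge0}\gamma^t\epsilon_t^2\Big)^{1/2}.$$

We assume $\bar\epsilon>0$, since otherwise the greedy policy is optimal. That policy has $g_t\le2\gamma\epsilon_{t+1}$, so (2) gives (1). Note that $B_0\le2H\bar\epsilon$.

A controller that knows the whole model can ignore $\tilde V$ and solve the problem. Lower bounds must therefore limit its knowledge.

**Definition 1.** A *depth-$h$ controller* knows the state and action spaces, the constants of the problem class, and all of $\tilde V$. At time $t$ it observes the state. It is also shown the rewards and dynamics, for all $x$, and the law of the next exogenous state, at every exogenous state that can occur at times $t,\dots,t+h-1$. It may randomize, and its memory and computation are unlimited.

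The greedy policy and both new policies have depth one. Suppose that all errors equal $\epsilon$. A depth-$h$ controller can repeatedly execute a closed-loop plan that is optimal for $h$ periods with terminal reward $\tilde V$. Each plan loses at most $2\gamma^h\epsilon$, so

$$\mathrm{Loss}\le\frac{2\gamma^h\epsilon}{1-\gamma^h}\le\frac{2H\epsilon}{h}. \tag{3}$$

## III. NEAR-OPTIMALITY BOUNDS FOR ANCHORED POLICIES

### A. Upper bound

**Assumption 2.** There are $\rho,\ell,L>0$ such that, for all $t$ and $w$, all $x,y\in X_t(w)$ and all actions $a,b$, in the Euclidean norm:

- (a) $\mathbb E_t|f_t(x,a)-f_t(x,b)|^2\le\rho^2$;
- (b) $|\mathbb E_t[f_t(y,a)-f_t(x,a)]|\le\ell|y-x|$ and $\mathbb E_t|f_t(y,a)-f_t(x,a)|^2\le\ell|y-x|^2$;
- (c) $|V_t^*(y)-V_t^*(x)|\le L|y-x|$ and $|R_t(y,a)-R_t(x,a)|\le\ell L|y-x|$.

Such constants exist for every finite problem. They are useful when one period changes the state only slightly.

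Fix $\alpha>0$ and put $q(z,m)=\alpha|z|^2+\alpha|z-m|^2$. Define the envelopes

$$\Phi_t(x,m)=\max_{y\in X_t(w)}\{V_t^*(y)-q(y-x,m)\},\qquad \Phi_t(x)=\max_{y\in X_t(w)}\{V_t^*(y)-\alpha|y-x|^2\}.$$

Define $\tilde\Phi_t$ in the same way from $\tilde V_t$. The maxima are attained, and $|\tilde\Phi_t-\Phi_t|\le\epsilon_t$.

**Definition 2.** The *anchored policy* stores a vector $m_t\in\mathbb R^d$, with $m_{-1}=0$. At time $t$ it does the following.

1. If $\tilde\Phi_t(x_t,m_{t-1})\ge\tilde\Phi_t(x_t)-2\epsilon_t$, it keeps $m_t=m_{t-1}$. Otherwise it sets $m_t=\tilde y-x_t$, where $\tilde y$ attains $\tilde\Phi_t(x_t)$.
2. It chooses an action maximizing $R_t(x_t,a)+2\gamma\alpha\langle m_t,\mathbb E_tf_t(x_t,a)\rangle$.

The policy is thus greedy for a linear function. The slope of that function is revised only when the revision is certain not to decrease the true envelope.

**Proposition 1.** *Under Assumptions 1 and 2, from every initial state, the anchored policy satisfies*

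$$\mathrm{Loss}\le H\Big(\frac{8\ell L^2}{\alpha}+8\rho\sqrt{\alpha\bar\epsilon}+4\alpha\rho^2+60\,\ell\bar\epsilon\Big). \tag{4}$$

**Corollary.** *Under the same assumptions, let $G=(\ell L^2\rho^2\bar\epsilon)^{1/3}$. A depth-one controller achieves*

$$\mathrm{Loss}\le\min\{B_0,\ 80\,HG,\ HL\rho\}. \tag{5}$$

To compare (5) with (1), consider the time discretization

$$f_t=\Delta\, b_t(x,w,a)+\sqrt\Delta\,\Sigma_t(x,w)\xi,\qquad R_t=\Delta\, r_t(x,w,a),\qquad \gamma=e^{-r_0\Delta}.$$

Here $\xi$ is a centered noise with identity covariance, carried by $w_{t+1}$, and $b,\Sigma,r$ are bounded and Lipschitz in $x$. If $V^*$ is Lipschitz uniformly in $\Delta$, we can take $\rho,\ell=O(\Delta)$, while $H=O(1/\Delta)$. Hence

$$HG=O(\bar\epsilon^{\,1/3})\quad\text{uniformly in }\Delta,$$

whereas (1) is of order $\epsilon/\Delta$ for equal errors.

The condition on $V^*$ holds when $r_0$ is large relative to the Lipschitz constants of $b$ and $\Sigma$. Indeed, by (b), the mean square distance between trajectories that use the same actions grows by a factor of at most $1+3\ell$ per period.

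**Example 1.** We adapt the usual tightness example [3]. On $X=\{0,\rho,2\rho,\dots\}$, one may advance by $\rho$ with reward $0$ or stay with reward $-2\gamma\epsilon_{t+1}$. Then $V^*=0$, and Assumption 2 holds for all $\ell,L>0$. Let $\tilde V_t(0)=\epsilon_t$, and let $\tilde V_t=-\epsilon_t$ elsewhere. Staying at $0$ forever is greedy and loses exactly $B_0$, although $G$ can be taken arbitrarily small.

**Proof of Proposition 1:** Step 1 of the policy guarantees

$$\Phi_t(x_t,m_t)\ge\Phi_t(x_t,m_{t-1}),\qquad \Phi_t(x_t,m_t)\ge\Phi_t(x_t)-4\epsilon_t. \tag{6}$$

For the first inequality, a revision raises the approximate envelope to $\tilde\Phi_t(x_t)$, an increase of more than $2\epsilon_t$. For the second, $\tilde\Phi_t(x_t,m_t)\ge\tilde\Phi_t(x_t)-2\epsilon_t$ holds whether or not a revision occurs.

Fix $t$ and write $x=x_t$, $m=m_t$, $a=a_t$. Let $y$ attain $\Phi_t(x,m)$, and set

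$$z=y-x,\qquad e=z-m,\qquad q=q(z,m).$$

We have $\Phi_t(x)\ge V_t^*(y)-\alpha|z|^2=\Phi_t(x,m)+\alpha|e|^2$. By (6),

$$\alpha|e|^2\le4\epsilon_t. \tag{7}$$

Since $\Phi_t(x)\ge V_t^*(x)$, (6) also gives $q\le L|z|+4\epsilon_t$. Moreover, $L|z|\le q/2+L^2/(2\alpha)$. Therefore

$$q\le L^2/\alpha+8\epsilon_t,\qquad L|z|\le L^2/\alpha+4\epsilon_t. \tag{8}$$

Let $b$ be optimal at $y$. Using the same $w_{t+1}$, put $y'=y+f_t(y,b)$ and $x'=x+f_t(x,a)$. Then $y'-x'=z+D$, where $D=D_1+D_2$ and

$$D_1=f_t(y,b)-f_t(x,b),\qquad D_2=f_t(x,b)-f_t(x,a).$$

By the definition of the envelope,

$$V^*_{t+1}(y')\le\Phi_{t+1}(x',m)+q+2\alpha\langle z+e,D\rangle+2\alpha|D|^2.$$

Insert this into $\Phi_t(x,m)=R_t(y,b)+\gamma\mathbb E_tV^*_{t+1}(y')-q$ and drop the term $-(1-\gamma)q$. This gives

$$\Phi_t(x,m)-\gamma\mathbb E_t\Phi_{t+1}(x',m)\le R_t(y,b)+2\gamma\alpha\langle z+e,\mathbb E_tD\rangle+2\alpha\mathbb E_t|D|^2. \tag{9}$$

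Assumption 2 yields

$$R_t(y,b)\le R_t(x,b)+\ell L|z|,\qquad 2\alpha|\langle z+e,\mathbb E_tD_1\rangle|\le3\ell q,\qquad 2\alpha\mathbb E_t|D|^2\le4\ell q+4\alpha\rho^2.$$

For the remaining term, write $z+e=m+2e$. The choice of $a$ and (7) give

$$2\gamma\alpha\langle m,\mathbb E_tD_2\rangle\le R_t(x,a)-R_t(x,b),\qquad 4\alpha|\langle e,\mathbb E_tD_2\rangle|\le8\rho\sqrt{\alpha\epsilon_t}.$$

Combine these estimates with (8), (9), and the first inequality of (6) at time $t+1$. We obtain

$$\Phi_t(x_t,m_t)\le R_t(x_t,a_t)+\gamma\mathbb E_t\Phi_{t+1}(x_{t+1},m_{t+1})+\frac{8\ell L^2}{\alpha}+8\rho\sqrt{\alpha\epsilon_t}+4\alpha\rho^2+60\ell\epsilon_t .$$

Multiply by $\gamma^t$, take expectations and sum. The envelopes are bounded above, and $\Phi_0(x_0,m_0)\ge\Phi_0(x_0,0)\ge V_0^*(x_0)$. Jensen's inequality gives $\sum_t\gamma^t\sqrt{\epsilon_t}\le H\sqrt{\bar\epsilon}$, and (4) follows. ∎

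**Proof of the Corollary:** The greedy policy achieves $B_0\le2H\bar\epsilon$. The policy that maximizes the immediate reward has $g_t\le L\rho$, by (a) and (c). If $G>\min\{\bar\epsilon,L\rho\}$, one of these two policies achieves (5).

Otherwise, also consider the anchored policy with $\alpha=\ell L^2/G$. Then

$$\rho\sqrt{\alpha\bar\epsilon}=G,\qquad \alpha\rho^2=G^2/\bar\epsilon\le G,\qquad \ell\bar\epsilon=G^3/(L\rho)^2\le G.$$

So (4) is at most $80HG$, and we use whichever of the three policies has the smallest bound. ∎

### B. Matching lower bound

**Proposition 2.** *Let $\gamma\ge1/2$, $1-\gamma\le\ell\le1$, $1\le h\le\lceil1/\ell\rceil$, and $\rho,L,\epsilon>0$. Put $G=(\ell L^2\rho^2\epsilon)^{1/3}$. For every $p$ and every depth-$h$ controller, there is a finite problem of dimension at most $\lceil H\rceil$, satisfying Assumption 2 and Assumption 1 with all errors equal to $\epsilon$, on which*

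$$\mathrm{Loss}\ge c_0H\min\{\epsilon/h,\ G,\ L\rho\}.$$

*The constant $c_0>0$ is universal.*

Together with (3) and (5), this determines the minimax loss up to a universal constant in the stated range. In particular, lookahead of depth up to $\epsilon/G$ does not improve its order.

**Proof of Proposition 2:** Put $N=\lceil1/\ell\rceil\le2/\ell\le2H$, and

$$k=\min\{N,\max\{h,\lceil\epsilon/G\rceil\}\},\qquad d=\lceil H/k\rceil,\qquad \beta=\min\Big\{\frac L2\sqrt{\frac kN},\ \frac{\epsilon}{k\rho}\Big\}.$$

*Construction.* The problem is indexed by $\theta\in\{\pm1\}^d$ and starts at $x=0$. The exogenous state contains a clock and the signs drawn so far. For each $j=1,\dots,d$, the following happens.

- At time $(j-1)k$, a sign $v_j$ is drawn by a fair coin, except that $v_1=1$.
- For $(j-1)k\le t<jk$, the action $a\in\{\pm1\}$ adds $a\rho/2$ to coordinate $j$ of $x$.
- In the transition from time $(j+1)k-1$ to time $(j+1)k$, the sign $v_j$ is multiplied by $\theta_j$.
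- For $(j+1)k\le t<(j+1)k+N$, the reward includes the term $(\beta/N)v_jx^{(j)}$.

There are no other movements or rewards. The clock stops at time $(d+1)k+N\le7H$. The set $X(w)$ consists of the points reachable at the clock's time, so $|x^{(j)}|\le k\rho/2$. Since the clock belongs to $w$, the problem is $p$-periodic for every $p$.

*Verification of the assumptions.* Let $\sigma_j$ be the final value of $v_j$. An optimal policy always moves coordinate $j$ in direction $\sigma_j$. Hence

$$V_t^*=\kappa_t+\sum_{j:\,(j-1)k\le t}\beta_{j,t}\,\sigma_jx^{(j)},\qquad 0\le\beta_{j,t}\le\beta,$$

where $\kappa_t$ and $\beta_{j,t}$ depend on neither the signs nor $\theta$.

At most $N/k+3\le4N/k$ of the coefficients are nonzero. Thus $V_t^*$ is $L$-Lipschitz, and the reward is Lipschitz with constant $L/N\le\ell L$. Conditions (a) and (b) are immediate.

Define $\tilde V_t$ by deleting the terms whose signs have not yet been multiplied by $\theta_j$. There are at most two such terms, so the error is at most $\beta k\rho\le\epsilon$. As a function of the state, $\tilde V$ does not depend on $\theta$.

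*Loss.* Draw $\theta$ uniformly. Coordinate $j$ is last moved at time $jk-1$. Since $h\le k$, the controller has by then seen nothing that depends on $\theta_j$. Its expected return is therefore zero. The optimal return is at least

$$\gamma^{7H}d\,\beta k\rho/2\ \ge\ \tfrac12\,4^{-7}H\min\Big\{\frac{L\rho}2\sqrt{\frac kN},\ \frac\epsilon k\Big\},$$

because $\gamma^H\ge1/4$.

If $k=N$, the first entry of the minimum equals $L\rho/2$. Otherwise $k\ge\epsilon/G$, and that entry is at least $G/\sqrt8$. The second entry is at least $\frac12\min\{\epsilon/h,G\}$. Some $\theta$ therefore gives the claimed loss. ∎

## IV. APPLICATION TO GRID-LEVEL STORAGE OPERATIONS

Hard capacity limits prevent us from applying Section III with $\ell=O(\Delta)$. We treat them by a different argument, which also gives a better exponent.

### A. Model Description

The charge level is $x\in[0,C]$. At most $\rho\le C$ units can be moved per period, so the next level $y$ is chosen from

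$$I(x)=[0,C]\cap[x-\rho,x+\rho].$$

The reward is $-c_t(y-x,w)$, where $c_t(\cdot,w)$ is convex and $M$-Lipschitz on $[-\rho,\rho]$. The model of [1] has $c_t(u,w)=\text{price}\times u$. The exogenous process is as in Section II, and Assumption 1 remains in force. We do not require $\tilde V$ to be concave.

Put $W_t=\gamma\mathbb E_tV^*_{t+1}$ and $\tilde W_t=\gamma\mathbb E_t\tilde V_{t+1}$, so that

$$V_t^*(x)=\max_{y\in I(x)}\{W_t(y)-c_t(y-x)\}.$$

Let $T=\min\{H,C/\rho\}$, the smaller of the horizon and the time needed for a full charge.

**Example 2.** Let the price alternate between $0$ and $M$, starting with $0$. Then $V_0^*\equiv v:=\gamma M\rho/(1-\gamma^2)$ and $V_1^*(x)=\gamma v+M\min\{x,\rho\}$. Take $\tilde V_0=v$ and $\tilde V_1(x)=\gamma v+M\rho(1-x/C)$, so that $\epsilon_0=0$ and $\epsilon_1=M\rho$.

From an empty battery, the greedy policy never charges. It loses the entire value $v=B_0/2$. If $\rho$ is proportional to $\Delta$ and $\gamma=e^{-r_0\Delta}$, the errors vanish as $\Delta\to0$, but this loss does not.

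### B. Upper bound

For a continuous function $F$ on $[0,C]$, define

$$A_F(y,\lambda)=\max_{0\le z\le y}\{F(z)-F(y)+\lambda(y-z)\}.$$

This is the largest gain from selling part of a stock $y$ at price $\lambda$, when stock is valued by $F$. Write $c'_-$ and $c'_+$ for one-sided derivatives, with $c'_+(\rho)=+\infty$.

**Definition 3.** The *leaning policy* has margin $\tau=4\hat\epsilon$ and two modes.

In the upward mode, a level $y\in I(x_t)$ is *acceptable* if $y=\min I(x_t)$ or

$$A_{\tilde W_t}\big(y,\,c'_{t,-}(y-x_t)\big)\le\tau+2\gamma\epsilon_{t+1}.$$

The policy chooses the largest acceptable level. The downward mode is the same rule after the reflection $x\mapsto C-x$.

The initial mode is upward if $x_0\le C/2$, and downward otherwise. The mode becomes downward when the battery is full, and upward when it is empty.

A largest acceptable level exists because $A_{\tilde W_t}$ is continuous and $c'_-$ is left-continuous. For linear costs and concave $\tilde W_t$, the upward rule simply moves toward the highest level whose estimated net value is within $\tau+2\gamma\epsilon_{t+1}$ of the best.

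**Proposition 3.** *In this storage model, under Assumption 1 and from every initial state, the leaning policy satisfies*

$$\mathrm{Loss}\le H\min\Big\{8\hat\epsilon,\ 16\sqrt{M\rho\hat\epsilon/T},\ 2M\rho\Big\}. \tag{10}$$

For a power rating $P$, with $\rho=P\Delta$ and $\gamma=e^{-r_0\Delta}$, the middle bound tends as $\Delta\to0$ to

$$\frac{16P}{r_0}\sqrt{\frac{M\hat\epsilon}{\min\{C,P/r_0\}}}.$$

In Example 2, it gives a loss of $O(\sqrt\Delta)$.

The proof charges the *square* of each one-period loss to the potential

$$\Psi_F(x)=\int_{-M}^{M}\big(\tau-A_F(x,\lambda)\big)_+\,d\lambda\ \in[0,2M\tau].$$

This is an average of one-sided approximate supergradients in the sense of convex analysis [15]. We first record some structural facts. The first two are standard in storage control; see, for example, [16].

**Lemma 1.**

1. *$V_t^*$ and $W_t$ are concave and $M$-Lipschitz.*
2. *If $y^*$ is optimal at $x$ and $z\le x$, some optimal $y_z$ at $z$ satisfies $y_z\le y^*$ and $y_z-z\ge y^*-x$.*
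3. *$\Psi_{W_t}(y)\ge\gamma\,\mathbb E_t\Psi_{V^*_{t+1}}(y)$.*

**Proof:** For part 1, it suffices to show that a Bellman update preserves both properties. Concavity is preserved by partial maximization. Given a move $u=y-x$ and another level $x'$, let $y'$ be the projection of $x'+u$ onto $[0,C]$. The move $u'=y'-x'$ is feasible, and $|y'-y|+|u'-u|=|x'-x|$. This preserves the Lipschitz constant.

For part 2, let $\hat y$ be optimal at $z$, and put $u^*=y^*-x$ and $\hat u=\hat y-z$.

- If $\hat y>y^*$, exchange the two destinations. The new moves lie between $u^*$ and $\hat u$ and have the same sum. By convexity of $c_t$, the level $y^*$ is optimal at $z$.
- If $\hat u<u^*$, exchange the two moves. The new destinations lie between $\hat y$ and $y^*$ and have the same sum. By concavity of $W_t$, the level $z+u^*$ is optimal at $z$.
- Otherwise, take $y_z=\hat y$.

For part 3, let $F$ be $M$-Lipschitz. For $s\ge0$, we have $A_F(y,\lambda)\le s$ exactly when

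$$\lambda\le\Lambda_F(s):=\inf_{z<y}\frac{F(y)-F(z)+s}{y-z},$$

and $\Lambda_F(s)\ge-M$. Hence

$$\Psi_F(y)=\int_0^\tau\big(M+\min\{M,\Lambda_F(s)\}\big)\,ds,$$

which is concave in $F$. Apply Jensen's inequality to $W_t=\gamma\mathbb E_tV^*_{t+1}+(1-\gamma)\cdot0$, and use $\Psi_0\ge0$. ∎

**Lemma 2.** *Suppose that the upward rule moves from $x$ to $y$ at time $t$. Put $K_t=\tau+4\gamma\epsilon_{t+1}$. Then $g_t\le K_t$, and*

$$\Psi_{V_t^*}(x)-\mathbf 1_{\{y<C\}}\Psi_{W_t}(y)\ \ge\ \frac{\tau^2g_t^2}{4\rho K_t^2}. \tag{11}$$

**Proof:** Drop the time subscripts, write $V=V^*_t$, and put $u=y-x$. By concavity of $W$,

$$A(\lambda):=A_W(y,\lambda)=\int_0^y(\lambda-W'(s))_+\,ds.$$

*Step 1: consequences of the rule.* Since $|A_{\tilde W}-A_W|\le2\gamma\epsilon_{t+1}$,

$$y>\min I(x)\ \Rightarrow\ A(c'_-(u))\le K,\qquad\quad y<\max I(x)\ \Rightarrow\ A(c'_+(u))\ge\tau. \tag{12}$$

The second implication follows by letting unacceptable levels decrease to $y$. It forces $W'_+(y)<c'_+(u)$ whenever $y<\max I(x)$. Thus every optimal level $y^*$ at $x$ satisfies $y^*\le y$. Fix one, and put $u^*=y^*-x$.

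*Step 2: comparison across one period.* Define

$$\delta(\lambda)=\int_{y^*}^{y}\big[(\lambda-W'(s))_+-(\lambda-c'(s-x))_+\big]\,ds .$$

We claim that

$$A_V(x,\lambda)\le A(\lambda)-\delta(\lambda)\qquad\text{for }\lambda\le c'_+(u). \tag{13}$$

For $z\le x$, take $y_z$ from Lemma 1 and put $u_z=y_z-z\ge u^*$. Then

$$V(z)-V(x)+\lambda(x-z)=\big[W(y_z)-W(y^*)+\lambda(y^*-y_z)\big]+\int_{u^*}^{u_z}(\lambda-c'(s))\,ds.$$

The bracket is at most $A_W(y^*,\lambda)$. The integral is at most $\int_{u^*}^{u}(\lambda-c'(s))_+\,ds$, because $c'\ge\lambda$ to the right of $u$. These two bounds add up to $A(\lambda)-\delta(\lambda)$, which proves (13).

If $y>y^*$, put $\mu=W'_+(y^*)$. Optimality of $y^*$ gives $W'(s)\le\mu\le c'(s-x)$ almost everywhere on $(y^*,y)$. In all cases, therefore, $\delta$ is nonnegative, nondecreasing and $2\rho$-Lipschitz, with $\delta(-M)=0$.

If $y<C$, then either $u=\rho$ or $y<\max I(x)$. In both cases, (12) and (13) imply

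$$(\tau-A_V(x,\lambda))_+\ge(\tau-A(\lambda))_+\qquad\text{for all }\lambda. \tag{14}$$

This proves the lemma when $y=y^*$, since then $g=0$.

*Step 3: size of the decrease.* Suppose $y>y^*$, and put $\lambda_2=c'_-(u)$. Then

$$g=\int_{y^*}^y\big(c'(s-x)-W'(s)\big)\,ds=\delta(\lambda_2)\le A(\lambda_2)\le K.$$

Let $\lambda_1$ be the largest $\lambda\in[-M,\lambda_2]$ with $A(\lambda)\le\tau$. It exists because $A(-M)=0$. We claim that

$$\delta(\lambda_1)\ge g\tau/K. \tag{15}$$

This is clear if $\lambda_1=\lambda_2$. Otherwise $A(\lambda_1)=\tau$, and it suffices to show $K\delta-gA\ge0$ on $[-M,\lambda_2]$.

For $\lambda\le\mu$ we have $\delta=A$, so the inequality follows from $g\le K$. On $[\mu,\lambda_2]$, the function $\delta$ is concave and $A$ is convex. Thus $K\delta-gA$ is concave there, and it is nonnegative at both endpoints. This proves (15).

On $[-M,\lambda_1]$, (13) gives

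$$(\tau-A_V(x,\lambda))_+\ge(\tau-A(\lambda))_++\delta(\lambda).$$

Outside this interval, use (14) if $y<C$, and nonnegativity of the integrand if $y=C$. The left side of (11) is then at least $\int_{-M}^{\lambda_1}\delta$. Finally,

$$\delta(\lambda_1)^2=\int_{-M}^{\lambda_1}2\delta\delta'\le4\rho\int_{-M}^{\lambda_1}\delta,$$

and (15) yields (11). ∎

**Proof of Proposition 3:** Lemmas 1 and 2 hold for the downward mode after reflection. By (2) and $g_t\le K_t$, the loss is at most $H(\tau+4\bar\epsilon)\le8H\hat\epsilon$. Every policy loses at most $2M\rho H$, since two rewards in the same exogenous state differ by at most $2M\rho$.

For the middle bound, let $\psi_t$ be the potential of $V_t^*$ at $x_t$, reflected when the mode is downward. The two lemmas give

$$\frac{\tau^2g_t^2}{4\rho K_t^2}\le\psi_t-\gamma\mathbb E_t\psi_{t+1}+2\gamma M\tau\,\mathbf 1_{\{\text{the mode changes at }t+1\}}. \tag{16}$$

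Put $n=C/\rho$. The $j$th change of mode occurs no earlier than time $(j-\frac12)n$, and

$$\sum_{j\ge1}\gamma^{(j-1/2)n}=\frac1{2\sinh\big(\frac n2\ln\frac1\gamma\big)}\le\frac Hn.$$

Summing (16) with weights $\gamma^t$ gives

$$\mathbb E\sum_t\gamma^t\frac{\tau^2g_t^2}{4\rho K_t^2}\le2M\tau\Big(1+\frac Hn\Big)\le\frac{16M\hat\epsilon H}{T}.$$

Minkowski's inequality gives $\sum_t\gamma^tK_t^2\le H(\tau+4\hat\epsilon)^2=4H\tau^2$. By (2) and the Cauchy–Schwarz inequality,

$$\mathrm{Loss}\le(16\rho H)^{1/2}\,(16M\hat\epsilon H/T)^{1/2}=16H\sqrt{M\rho\hat\epsilon/T}.\qquad ∎$$

### C. Matching lower bound

**Proposition 4.** *Let $\gamma\ge1/2$, $0<\rho\le C$, $M,\epsilon>0$, and $1\le h\le1+T/4$. For every $p$ and every depth-$h$ controller, there is a storage problem with linear costs and prices in $[0,M]$, and a concave $\tilde V$ with error at most $\epsilon$, on which*

$$\mathrm{Loss}\ge c_1H\min\Big\{\epsilon/h,\ \sqrt{M\rho\epsilon/T},\ M\rho\Big\}.$$

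*The constant $c_1>0$ is universal.*

By (3) and (10), the right side is the minimax order for equal errors in this range of parameters.

**Proof of Proposition 4:** Put $G_s=\sqrt{M\rho\epsilon/T}$ and $n=C/\rho$, and set

$$k=\min\{\lfloor T\rfloor,\max\{4(h-1),\lceil\epsilon/G_s\rceil\}\},\qquad B=\lfloor T/k\rfloor,\qquad J=\lceil H/T\rceil,$$

$$M'=\min\{M,\ \epsilon T/(k^2\rho)\},\qquad \varphi^0=\gamma^{12H}M'/2,\qquad \kappa=\varphi^0/B.$$

*Construction.* We specify the discounted price $\varphi_t=\gamma^t\times\text{price}$. There are $J$ rounds, each made of $B$ blocks of length $2k$. Number all blocks consecutively, and let block $j$ start at time $t_j$.

The exogenous state holds a clock and a fair coin $\zeta_j\in\{\pm1\}$ drawn at time $t_j$, with the first coin fixed at $1$. For a parameter vector $\theta$ of signs, put $\sigma_j=\theta_j\zeta_j$.

Each round starts at discounted price $\varphi^0$. Within block $j$, the discounted price changes by $\sigma_j\kappa$ at time $t_j+k$, and by $-(1+\sigma_j)\kappa$ at time $t_j+2k$. It therefore reaches $0$ at the end of the round. Between rounds, it equals $0$ for $\lceil n\rceil$ periods and then $\varphi^0$ for $\lceil n\rceil$ periods. After the last round it remains $0$, and the clock stops.

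If $T=H$, the construction lasts at most $2H$ periods. Otherwise it lasts at most $6nJ\le12H$ periods. Since $0\le\varphi_t\le2\varphi^0$, all prices lie in $[0,M']$.

*The approximation.* Future signs are fair whatever $\theta$ is. Hence $V^*$ depends on $\theta$ only through the current $\sigma_j$. Define $\tilde V$ by averaging $V^*$ over the current coin. This function is concave and independent of $\theta$.

Changing $\sigma_j$ changes at most $k$ prices, each by at most $M'/B$. Since $B\ge T/(2k)$, the error is at most

$$k\rho M'/(2B)\le k^2\rho M'/T\le\epsilon.$$

*Loss.* Start empty and draw $\theta$ uniformly. Summation by parts gives the return as

$$\sum_{t\ge1}(\varphi_t-\varphi_{t-1})x_t. \tag{17}$$

A policy that knows $\theta$ can be empty at the start and end of every block. It can hold $k\rho$ at time $t_j+k$ when $\sigma_j=1$, and nothing when $\sigma_j=-1$. It can also be full at each price jump between rounds. In (17), it earns $\kappa k\rho/2$ per block in expectation, and $\varphi^0C$ per jump.

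The controller earns at most $\varphi^0C$ per jump, and its terms at the ends of blocks are nonpositive. Its level at time $t_j+k-h+1$ is chosen before it sees anything that depends on $\theta_j$. Consequently,

$$\mathbb E[\sigma_jx_{t_j+k}]\le(h-1)\rho\le k\rho/4.$$

Its average loss is thus at least

$$JB\kappa k\rho/4\ \ge\ \tfrac18\,4^{-12}H\min\{M\rho k/T,\ \epsilon/k\}.$$

By the choice of $k$, the first entry is at least $\min\{G_s,M\rho/2\}$, and the second is at least $\frac14\min\{\epsilon/h,G_s\}$. Some $\theta$ gives the claimed loss. ∎

## V. CONCLUSION

The factor $1/\Delta$ in the greedy bound can be removed without a better approximation and without deeper lookahead. Under the stated regularity assumptions, the optimal dependence on a uniform error becomes a cube root for Lipschitz problems of unrestricted dimension. It becomes a square root for one storage device with convex costs.

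The constants have not been optimized, and (1) can remain the smaller bound for moderate period lengths or very small errors. The anchored policy also requires maximizations over the controlled state, which may be expensive when $\tilde V$ is not concave.

Three questions remain open: the best exponent for Lipschitz problems of fixed dimension, the rate for several coupled devices with hard limits, and whether memoryless policies can achieve the same bounds.
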